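# Limits of Control Synthesis by a Fixed Announcement in Bilevel Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel linear model predictive control (MPC), a leader announces an input sequence and a follower responds by solving its own MPC problem. Existing synthesis methods recompute the announcement from the measured state. This paper determines how accurately feedback can be synthesized by a leader who measures nothing and repeats one announcement. For every stabilizable plant with $d$ states, we construct a single follower for which announcements of horizon $N$ produce every Lipschitz law on a cube, with values and Lipschitz constant at most one, to within $O((N\log N)^{-1/d})$. The input that the leader actually applies is zero. No follower with rational dynamics and constraint normals has a better rate, provided its predictions satisfy the compact constraints of the bilevel problem. We then study a lossless battery steered only by prices, with sufficient capacity and price range. On a central interval of charge levels, fixed tariffs approximate every nonincreasing 1-Lipschitz law within the power limits if and only if the ratio of those limits is irrational. The error is $\Theta(N^{-1/2})$ for badly approximable ratios, and no ratio gives $o(N^{-1/2})$.

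## I. Introduction

A leader in a dynamic Stackelberg game influences the follower through what it does now and through what it announces for later. Mintz, Cabrera, Pedrasa, and Aswani [1] defined bilevel linear MPC (BiMPC), in which the follower is a fixed lower-level linear MPC (LoMPC), and showed that the interconnection can create or destroy controllability and stability. Their synthesis theorem rests on the plan $\{G\xi_0,0,\dots,0\}$. It needs the measured state $\xi_0$, a stabilizable pair of matrices, and a region where the follower's constraints do not bind. Later work reproduces centralized control through incentives [2] or references [3] that also depend on the state.

The motivating application in [1] is time-of-day pricing, where a utility may well not observe the customer's state. While constraints do not bind, a fixed announcement only adds a constant to the follower's linear law. But an announcement can also make constraints bind in the follower's *prediction*, and this changes the law itself. We ask how far synthesis can be taken by this mechanism alone.

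The closest results are in inverse parametric optimization. Continuous laws solve parametric convex programs [4], piecewise affine laws can be represented through differences of convex functions [5], and solution maps of linear and quadratic programs are universal approximators [6]. Those works design a new optimization problem for each law. Here the follower's dynamics, costs, and constraint sets are fixed before the law is chosen.

Our construction borrows from neural network approximation. We use Yarotsky's two-scale encoding [7], [8], bit extraction [9] with the base-four code of [10], and a median of shifted copies as in [11]. The resulting rate is different: ReLU networks of constant width and depth $N$ attain error $O(N^{-2/d})$ [8], and our lower bound rules this out for $N$ stages of BiMPC with rational data. The square-root law for the battery is related to the length of monotone subsequences of the fractional parts of $n\theta$ [12].

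We first formulate the problem and give an example. Next, we prove the lower bound and construct a follower that attains it. We finish with a case study of a battery, for which we determine the error at every horizon up to constant factors in the error and the horizon.

## II. Formulation of Synthesis by a Fixed Announcement

We use the model of [1]. The state is $\xi=(x,y)$ with $x\in\mathbb R^d$, and the input is $\nu=(u,w)$. Given the leader's *plan* $\mathbf u=\{u_0,\dots,u_{N-1}\}\in\mathcal U^N$, LoMPC is

$$
\begin{aligned}
\min_{\boldsymbol\xi,\mathbf w}\ &\xi_N^{\mathsf T}U\xi_N+\sum_{n=0}^{N-1}\big(\xi_n^{\mathsf T}V\xi_n+\nu_n^{\mathsf T}W\nu_n\big)\\
\text{s.t. }&\xi_{n+1}=A\xi_n+B_1u_n+B_2w_n,\quad y_n\in\mathcal Y,\quad w_n\in\mathcal W\quad(0\le n<N),\\
&y_N\in\mathcal Y_\Omega .
\end{aligned}\tag{1}
$$

Here $U,V\succeq0$, and the block $W_2$ of $W$ that weights $w$ is positive definite, so the minimizer is unique. The sets $\mathcal X,\mathcal Y,\mathcal U,\mathcal W$ and $\mathcal Y_\Omega\subseteq\mathcal Y$ are compact polytopes containing the origin, where $\mathcal X$ is the leader's constraint on $x$. The terminal set is *robustly invariant* if some linear law $w=K_L\xi$ gives $w\in\mathcal W$ and $y_+\in\mathcal Y_\Omega$ for all $(x,y,u)\in\mathcal X\times\mathcal Y_\Omega\times\mathcal U$.

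The leader announces the same plan at every time step, and only $u_0$ and $w_0$ are applied. Write $w=(v,s)$, where $v\in\mathbb R^m$ is the input that the leader wants to shape, and let $\mathcal C=[-1,1]^d$. A plan is *admissible* if, for each $\xi_0=(x,0)$ with $x\in\mathcal C$, problem (1) is feasible and its solution has $x_n\in\mathcal X$ for all $n$. These are the constraints of BiMPC without its Lyapunov constraint. An admissible plan defines the feedback law $g_{\mathbf u}(x)=v_0$.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $\mathcal L$ be the set of maps $\pi:\mathcal C\to[-1,1]^m$ that are 1-Lipschitz in the maximum norm. The *synthesis error* is

$$
E(N)=\sup_{\pi\in\mathcal L}\ \inf_{\mathbf u\text{ admissible}}\ \max_{x\in\mathcal C}\|g_{\mathbf u}(x)-\pi(x)\|.
$$

Constants may depend on the system, but never on $N$, $\pi$, or $\mathbf u$.

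## III. Interconnection Example

Consider a lossless battery with charge level $y$, charging power $w$, and a quadratic wear cost. Its LoMPC is

$$
\min\ \sum_{n=0}^{N-1}(w_n+u_n)^2\quad\text{s.t.}\quad y_{n+1}=y_n+w_n,\quad w_n\in[\theta-1,\theta],\quad |y_{n+1}|\le D,\tag{2}
$$

where $0<\theta<1$. The leader acts only through the price term $2u_nw_n$. Let $\operatorname{sat}$ be the projection onto $[\theta-1,\theta]$. By the KKT conditions, a feasible trajectory is optimal if and only if there are multipliers $\mu_0,\dots,\mu_N$ with $\mu_N=0$ and

$$
w_n=\operatorname{sat}(-u_n-\mu_n),\qquad \mu_n<\mu_{n-1}\Rightarrow y_n=D,\qquad \mu_n>\mu_{n-1}\Rightarrow y_n=-D.\tag{3}
$$

If no constraint binds, then $w_0=-u_0$, and a fixed plan provides no feedback.

Now take $\theta=1/2$ and $D=3$. Announce $u_0=0$, then 12 prices equal to $-1/4$, then 24 prices equal to $1/4$. For $y_0\in[0,1]$, condition (3) holds with multiplier $y_0/13$ until $y_{13}=3$, and zero afterwards. For $y_0\in[-1,0]$, it holds with multiplier $y_0/37$ until $y_{37}=-3$. So the closed loop on $[-1,1]$ is

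$$
y_+=\tfrac{12}{13}\,y\quad(y\ge0),\qquad y_+=\tfrac{36}{37}\,y\quad(y\le0),
$$

which is exponentially stable. The leader has measured nothing, and the price actually charged is always zero.

## IV. Lower Bound on the Synthesis Error

A plan consists of real numbers of unlimited precision, and $g_{\mathbf u}$ can be exponentially sensitive to them. Our first result shows that plans can nevertheless produce only $N^{O(N)}$ visibly different laws. The idea is to round the slacks of the constraints on a logarithmic scale.

**Theorem 1.** *Suppose $A,B_1,B_2$ are rational, and $\mathcal X,\mathcal Y,\mathcal Y_\Omega,\mathcal W$ are defined by inequalities with rational normals. Then there is $c>0$ such that $E(N)\ge c\,(N\log N)^{-1/d}$ for all large $N$.*

*Proof.* For an admissible plan, let $\mathcal P_{\mathbf u}$ be the set of $z=(x,\boldsymbol\xi,\mathbf w)$ that satisfy $x\in\mathcal C$, the constraints of (1) with $\xi_0=(x,0)$, and $x_n\in\mathcal X$ for all $n$. By admissibility, the fiber over each $x\in\mathcal C$ is nonempty, and the follower's solution minimizes its cost on that fiber.

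Split each equation into two inequalities and clear denominators. This gives $\mathcal P_{\mathbf u}=\{z:Fz\le h(\mathbf u)\}$, where $F$ is an integer matrix that does not depend on $\mathbf u$. It has $O(N)$ rows and columns, and each row has Euclidean norm $O(1)$. The entries of $h(\mathbf u)$ and of every $z\in\mathcal P_{\mathbf u}$ are $O(1)$.

We use Hoffman's bound in the form of [13, Theorem 10.5]. If an integer matrix $F$ has $n$ columns and all minors at most $\Delta$ in absolute value, and $Fz\le h$ is solvable, then a point that violates each inequality by at most $\epsilon$ is within $n\Delta\epsilon$ of a solution in the maximum norm. Here Hadamard's inequality gives $n\Delta\le2^{C_0N}$ for a constant $C_0$.

Let $\eta=N^{-5}$ and $\epsilon=\eta2^{-C_0N}$. For each admissible plan, pick any $z_{\mathbf u}\in\mathcal P_{\mathbf u}$ and let $\varsigma=h(\mathbf u)-Fz_{\mathbf u}$ be its slack. The *signature* of the plan is obtained by rounding down to a multiple of $\eta$ each entry of $\mathbf u$, each entry of $z_{\mathbf u}$, and each number $\log\max\{\varsigma_i,\epsilon\}$. These are $O(N)$ numbers, each in an interval of length $O(N)$. So there are at most $N^{O(N)}$ signatures.

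Suppose $\mathbf u$ and $\mathbf u'$ have the same signature. Then $e^{-\eta}\varsigma_i\le\varsigma_i'+\epsilon$ for all $i$. For $z\in\mathcal P_{\mathbf u}$, the point

$$
z_{\mathbf u'}+e^{-\eta}(z-z_{\mathbf u})
$$

therefore violates the inequalities of $\mathcal P_{\mathbf u'}$ by at most $\epsilon$. Hence some $z'\in\mathcal P_{\mathbf u'}$ has $\|z-z'\|\le C_1\eta$.

Let $z$ lie over $x$ with $\|x\|\le1/2$, and let $z'$ lie over $x'$. Put $t=2C_1\eta$. The point $x+(x-x')(1-t)/t$ belongs to $\mathcal C$, so some $z''\in\mathcal P_{\mathbf u'}$ lies over it. Then $(1-t)z'+tz''$ lies over $x$ and is within $O(\eta)$ of $z$. By symmetry, the two fibers over $x$ are at Hausdorff distance $O(\eta)$.

The cost is $O(N)$-Lipschitz in $(z,\mathbf u)$ on these sets. So the two optimal values differ by $O(N\eta)$, and the optimizer for $\mathbf u$ is within $O(\eta)$ of an $O(N\eta)$-optimal point for $\mathbf u'$. Strong convexity in $\mathbf w$ gives

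$$
\|g_{\mathbf u}(x)-g_{\mathbf u'}(x)\|=O(\sqrt{N\eta})=O(N^{-2})\qquad\text{for }\|x\|\le 1/2 .
$$

Finally, cut $[-1/2,1/2]^d$ into $q^d$ equal cubes. On each cube, let the first component of $\pi$ be plus or minus the maximum-norm distance to that cube's boundary, and set all other values to zero. This defines $2^{q^d}$ members of $\mathcal L$, any two of which differ by $1/q$ at the center of some cube. We may assume $E(N)<\infty$, and choose for each member a plan with error at most $E(N)+N^{-2}$. If $q=\lceil(CN\log N)^{1/d}\rceil$ with $C$ large, two of these plans share a signature. Thus $1/q\le2E(N)+O(N^{-2})$. ∎

## V. A Follower That Attains the Bound

Let $x_+=A_0x+B_0v$ be stabilizable, and choose a rational $K$ such that $A_0+B_0K$ is Schur stable. Let $\mathcal X$ be a box containing every trajectory with $x_0\in\mathcal C$, $\|v_0\|\le2$, and $v_n=Kx_n$ for $n\ge1$. Let $R\ge2$ be a power of two with $\mathcal X\subseteq[-R,R]^d$ and $K\mathcal X\subseteq[-R,R]^m$.

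We first approximate $\pi$ by a short program. We then build a follower that runs any announced program inside its prediction.

### A. Approximation by Concave Programs

A *concave program* has registers that initially contain the numbers $R\pm x_l$, the numbers $R\pm v_l$, and zeros. Each instruction overwrites one register with $r_i+r_j$, $r_i/2$, $\min\{r_i,r_j\}$, or a nonnegative real constant. The program has *size* $\ell$ if it has at most $\ell$ instructions and its constants are at most $2^\ell$. All programs below use at most $k$ registers, where $k$ depends only on $d$ and $m$.

**Proposition 1.** *Let $M$ be a sufficiently large power of four, and let $\pi\in\mathcal L$. A concave program of size $O(M^d)$ computes functions $G,H:\mathcal C\to\mathbb R^m$, with entries $O(M^{5/4})$, such that $g=G-H$ satisfies*

$$
\max_{x\in\mathcal C}\|g(x)-\pi(x)\|=O\big(M^{-1}(\log M)^{-1/d}\big).
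$$

*Proof.* We treat one component of $\pi$ at a time, and extend it to $\mathbb R^d$ by projecting onto $\mathcal C$.

*Signed operations.* Represent a signed number as the difference of two registers. Negation swaps them, addition is entrywise, and

$$
\min\{G-H,\,G'-H'\}=\min\{G+H',\,G'+H\}-(H+H').
$$

So a signed sum, difference, minimum, or maximum takes $O(1)$ instructions and at most doubles the bound on the registers involved.

*Shifted grids.* For each shift $\tau\in\{0,\frac1{2d+1},\dots,\frac{2d}{2d+1}\}$, put $X=M(x+\mathbf 1)+\tau\mathbf 1$ and $P(X)=M\pi(x)$. The function $P$ is 1-Lipschitz. Let $\mathcal I=\{0,\dots,2M+1\}^d$. Call the shift *good* for $x$ if $\|X-i\|\le\frac12-\frac1{4d+2}$ for some $i\in\mathcal I$. Each coordinate excludes at most one shift, so at least $d+1$ shifts are good. For a good shift and all $j\in\mathcal I$,

$$
|X-j|^2-|X-i|^2\ \ge\ \sum_l|j_l-i_l|\big(1-2|X_l-i_l|\big)\ \ge\ \frac{\|j-i\|_1}{2d+1}.\tag{4}
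$$

*Table lookup.* Let $\phi_j=(2d+1)(|j|^2-2j^{\mathsf T}X)+c_1M^2$. Consider a table of numbers $a_j=O(M)$ with $|a_j-a_{j'}|\le\|j-j'\|_1$. For a good shift, (4) gives

$$
\min_{j\in\mathcal I}(\phi_j+a_j)-\min_{j\in\mathcal I}\phi_j=a_i.\tag{5}
$$

If the constant $c_1$ is large, then each $\phi_j$ and $\phi_j+a_j$ is a nonnegative constant plus the sum of the $d$ terms $j_l(4d+2)M(R-x_l)$. Keep these terms in $d$ registers and scan $\mathcal I$ in lexicographic order. Each step adds a precomputed increment to one register and resets some others to zero. So the two minima in (5) take $O(M^d)$ instructions, and both are $O(M^2)$.

*Encoding a cell.* Let $b\ge1$ be an integer. Fix a nearest-neighbor walk $\Delta_0=0,\Delta_1,\dots$ of length $O(b^d)$ that visits all of $b^{-1}\mathbb Z^d\cap[-\frac12,\frac12]^d$. For $i\in\mathcal I$, let $p_0=P(i)$ and $p_t=p_{t-1}+(2\omega_t-1)/b$, where the bit $\omega_t$ is one exactly when $p_{t-1}\le P(i+\Delta_t)$. Induction gives $|p_t-P(i+\Delta_t)|\le1/b$. As in McShane's extension formula, the Lipschitz property then yields

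$$
\Big|\min_t\big\{p_t+\|X-i-\Delta_t\|\big\}-P(X)\Big|\le 3/b\qquad\text{for }\|X-i\|\le\tfrac12 .\tag{6}
$$

Store the bits in the number $\chi_i=\sum_{t\ge1}2\omega_t4^{-t}\in[0,\frac23]$.

*Decoding.* Use (5) to look up $\chi_i$, $P(i)$, and the coordinates of $i$. All these tables meet the conditions for (5). Starting from $\chi=\chi_i$ and $p=P(i)$, the updates

$$
\omega\leftarrow\min\{1,\max\{0,4\chi-1\}\},\qquad \chi\leftarrow4\chi-2\omega,\qquad p\leftarrow p+2\min\{\omega,1/b\}-1/b
$$

produce $p_1,p_2,\dots$ in turn. So the minimum in (6) takes $O(b^d)$ signed operations.

Run this computation for all $2d+1$ shifts and take the median, which needs $O(1)$ more signed operations. A majority of the shifts are good, so the median is within $3/b$ of $M\pi(x)$. Halving both of its registers $\log_2M$ times gives $G$ and $H$. The error is at most $3/(Mb)$, and $G,H\le M2^{O(b^d)}$. The result follows by taking $b=\lfloor c(\log M)^{1/d}\rfloor$ with $c$ small. ∎

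### B. Construction of the LoMPC

The follower's input is $w=(v,s)\in\mathcal W=[-R,R]^{m+k}$. Write $\zeta_n=(x_n,v_n,s_n)$, and consider the following inequalities for all choices of signs and indices:

$$
\begin{aligned}
&\pm(v_n-Kx_n)_l\le0,\\
&s_{n,j}\le(R\pm x_{n-1,l})/(2R),\qquad s_{n,j}\le(R\pm v_{n-1,l})/(2R),\\
&s_{n,j}\le\alpha s_{n-1,l}+\alpha's_{n-1,l'},\qquad \alpha,\alpha'\in\{0,\tfrac14,\tfrac12,1\}.
\end{aligned}\tag{7}
$$

List them as $\Lambda_i(\zeta_{n-1},\zeta_n)\le\beta_i$ for $1\le i\le\gamma$, with $\Lambda_i$ linear and $\beta_i\in\{0,\frac12\}$. Let the integer $R'\ge1$ bound every $|\Lambda_i|$ when the arguments have entries in $[-R,R]$.

The lower state is $y=(\bar y,e)$, and the leader's input is $u=(u^0,u^1,\dots,u^\gamma)$. The lower dynamics are

$$
\bar y_{n+1}=\zeta_n,\qquad e_{n+1,i}=\Lambda_i(\bar y_n,\zeta_n)+u^i_n .
$$

The stage cost is $|v_n|^2+|s_n-u_n^0\mathbf 1|^2$, and $U=V=0$. The constraint sets are

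$$
\mathcal Y=\{\|\bar y\|\le R,\ -2R'\le e_i\le R'+\beta_i\},\qquad \mathcal U=[-2,2]\times[-R',R']^\gamma .
$$

Let $\mathcal Y_\Omega$ be the part of $\mathcal Y$ where the stored value of $s$ is nonnegative. On $\mathcal X\times\mathcal Y_\Omega$, the input $w=(Kx,0)$ satisfies all of (7). So $\mathcal Y_\Omega$ is robustly invariant.

If $u_n^i=0$, the bounds on $e_{n+1,i}$ are redundant. If $u_n^i=R'-c$ with $c\in[0,1]$, they amount to $\Lambda_i\le\beta_i+c$. Thus at each step the plan can impose any subset of (7), with constants in $[0,1]$ added to the right-hand sides.

**Proposition 2.** *Let a concave program of size $\ell$ compute functions $T_1,T_2$ on $\mathcal C\times[-R,R]^m$ that are $\lambda$-Lipschitz in $v$. Let $\sigma_1,\sigma_2\in[2^{-\ell},1]$ be powers of two with $\sigma_iT_i\le1$. Let $L\ge1$ be an integer, and let $N\ge C\ell+L$ for a suitable constant $C$. Then there is a plan with $u_0=0$ such that, for every $\xi_0=(x,y)\in\mathcal C\times\mathcal Y$, the solution of LoMPC has $s_0=0$ and $v_n=Kx_n$ for $n\ge1$, while $v_0$ minimizes*

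$$
J(v)=Q(x,v)+\rho(x,v)+L\sum_{i=1}^2\big(2-\sigma_iT_i(x,v)\big)^2\tag{8}
$$

*over a subset of $[-R,R]^m$ that contains $[-2,2]^m$. Here $Q$ is a convex quadratic with coefficients $O(1)$ that depends only on $\ell$ and $N$. The remainder $\rho$ is $O(2^{-\ell}+\lambda\sigma_1+\lambda\sigma_2)$-Lipschitz in $v$.*

*Proof.* At every step $n\ge1$, set $u^0_n=2$ and impose $v_n=Kx_n$. Also bound each entry of $s_n$ above by one or two inequalities from (7). We choose these so that, when each entry equals its smallest bound, the following happens.

1. Step 1 loads the initial registers, computed from $(x_0,v_0)$ and divided by $2R$. Each of the next $2\ell$ steps halves all entries.
2. Each following step executes one instruction and halves all entries, until the program ends. Constants are multiplied by the current scale, so they are at most $2^{-\ell}$.
3. The entry holding a multiple of $T_i$ is doubled until it equals $\sigma_iT_i$. It has this value for exactly $L$ steps and is zero afterwards. All other entries are zero.

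This takes at most $C\ell+L$ steps, and all the values lie in $[0,1]$.

The right-hand sides in (7) are nondecreasing in $s_{n-1}$. By induction, these values are the entrywise largest feasible sequence $s_1,\dots,s_{N-1}$ for a given $v_0$. Since $(s-2)^2$ decreases for $s\le1$, they are optimal. No imposed inequality involves $y_0$ or $s_0$, so $s_0=0$. Every $v_0\in[-2,2]^m$ is feasible by the choice of $\mathcal X$ and $R$.

Let $Q$ be $\sum_n|v_n|^2$ plus the register cost of phase 1, with the constant term removed. It is a convex quadratic, and its coefficients are bounded by geometric series. The updates of phase 2 are nonexpansive in the maximum norm, and they start from values that are $4^{-\ell}$-Lipschitz in $v$. So the register cost of that phase is $O(\ell4^{-\ell})$-Lipschitz. The doubling steps contribute another geometric series, with Lipschitz constant $O(\lambda\sigma_1+\lambda\sigma_2)$. The rest of the cost is a constant plus the last term of (8). ∎

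### C. Synthesis of the Plan

**Theorem 2.** *Let $(A_0,B_0)$ be stabilizable. The LoMPC above satisfies*

$$
E(N)=O\big((N\log N)^{-1/d}\big)\qquad\text{as }N\to\infty.
$$

*The bound is attained by plans with $u_0=0$, under which the follower applies $w_0=(g_{\mathbf u}(x),0)$ at every $(x,y)\in\mathcal C\times\mathcal Y$. If $A_0$ and $B_0$ are rational, then $E(N)=\Theta((N\log N)^{-1/d})$.*

*Proof.* Take $M,G,H,g$ from Proposition 1, and put $\eta=M^{-1/2}$. For large $M$ we have $\|g-\pi\|\le\eta$, and so $\|g\|\le2$. We apply Proposition 2 with $L=M$ and with $\ell$ a sufficiently large constant multiple of $M^d$. Together with $N$, this fixes $Q$. The function $T_1$ will hold $v$ at $g(x)$, and $T_2$ will cancel the gradient of $Q$ there.

Define

$$
T_1=\sum_{l=1}^m\min\{2G_l+R-v_l,\ 2H_l+R+v_l\}=\sum_{l=1}^m(G_l+H_l+R)-\|v-g(x)\|_1 .
$$

We can choose $\sigma_1=\Theta(M^{-5/4})$ with $\sigma_1T_1\le1$. Moving from $g(x)$ to $v$ then raises $L(2-\sigma_1T_1)^2$ by at least $2M\sigma_1\|v-g(x)\|_1$.

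Next let $x^j$ range over $\eta\mathbb Z^d\cap\mathcal C$, and let $Q_2$ be the homogeneous quadratic part of $Q$. There is a constant $C_2$ with

$$
0\le Q_2\big(x-x^j,\,g(x)-\pi(x^j)\big)\le C_2\big(|x-x^j|^2+\eta^2\big).\tag{9}
$$

Let $\psi_j(x,v)$ be the tangent plane of $Q$ at $(x^j,\pi(x^j))$ plus $(C_2+1)(|x^j|^2-2x^{\mathsf T}x^j)$. Then

$$
Q-\psi_j=Q_2\big(x-x^j,\,v-\pi(x^j)\big)+(C_2+1)\big(|x|^2-|x-x^j|^2\big).\tag{10}
$$

Round the slopes of $\psi_j$ to multiples of $1/M=\eta^2$, call the result $\tilde\psi_j$, and put $T_2=c_2+\min_j\tilde\psi_j$. For a large constant $c_2$, each $c_2+\tilde\psi_j$ is a nonnegative constant plus a nonnegative combination of the initial registers. Binary expansion of the slopes computes it in $O(\log M)$ instructions. So $T_2$ needs $O(M^{d/2}\log M)=O(M^d)$ instructions, and its values and Lipschitz constant are $O(1)$. These bounds are uniform in $Q$, so the choice of $\ell$ is not circular.

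Fix $x$, and let $j$ attain the minimum in $T_2$ at $v=g(x)$. This index maximizes (10) up to $O(\eta^2)$. Comparing it with the grid point nearest to $x$, and using (9), gives $|x-x^j|=O(\eta)$. Hence the convex function $Q-\tilde\psi_j-c_2$ of $v$ has gradient $O(\eta)$ at $g(x)$. It lies below $Q-T_2$ and agrees with it at $g(x)$, so

$$
(Q-T_2)(x,v)\ge(Q-T_2)(x,g(x))-O(\eta)\,\|v-g(x)\|_1 .
$$

With $\sigma_2=1/(4M)$ we have $L(2-\sigma_2T_2)^2=4M-T_2+T_2^2/(16M)$. Both the last term and $\rho$ are $O(1/M)$-Lipschitz in $v$. Substituting in (8) gives

$$
J(v)-J(g(x))\ge\big(\Theta(M^{-1/4})-O(M^{-1/2})\big)\|v-g(x)\|_1 .
$$

For large $M$, the follower therefore chooses exactly $v_0=g(x)$. Its predicted upper states stay in $\mathcal X$, so the plan is admissible. The construction works for every $N\ge C'M^d$, and taking $M$ as large as this allows proves the upper bound. When the plant is rational, Theorem 1 gives the matching lower bound. ∎

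Observe that for this follower, the linear system whose stabilizability is assumed in [1, Theorem 1] has $x_+=A_0x$ whatever the leader does. That hypothesis fails unless $A_0$ is already Schur stable. Yet a leader with no measurements and zero applied input selects the feedback law on $\mathcal C$ to any accuracy. The follower is built for this purpose, and its predictions contain exponentially small signals, so Theorem 2 is a statement about exact optimization.

## VI. Case Study: Fixed Tariffs for a Lossless Battery

We return to the battery (2), where the leader can only post prices. Assume $\theta\in[\theta_0,1-\theta_0]$ for some $\theta_0>0$, $D\ge3$, and $\mathcal U\supseteq[-2,2]$. In this section, $g_{\mathbf u}(y_0)=w_0$.

**Proposition 3.** *For every plan, $g_{\mathbf u}$ is nonincreasing and 1-Lipschitz on $[-D,D]$, and each predicted state $y_n$ is nondecreasing in $y_0$.*

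*Proof.* The state $y_1$ minimizes $(z-y_0+u_0)^2$ plus a convex cost-to-go, subject to $z\in[y_0+\theta-1,\,y_0+\theta]$. Without this interval constraint the minimizer is a proximal map, which is nondecreasing and 1-Lipschitz in $y_0$. With it, the minimizer is the median of that map and the two endpoints, and has the same properties. This proves the first claim. The second follows by dynamic programming. ∎

The possible targets are therefore the nonincreasing 1-Lipschitz maps $\pi:[-1,1]\to[\theta-1,\theta]$. Let $E_\theta(N)$ be the supremum over these targets of $\inf_{\mathbf u}\max_{|y|\le1}|g_{\mathbf u}(y)-\pi(y)|$. Write $\|a\|_{\mathbb Z}$ for the distance from $a$ to the nearest integer, and define

$$
\delta_\theta(t)=\min\big\{\|n\theta\|_{\mathbb Z}:\ n\in\mathbb Z,\ 1\le n\le t\,\|n\theta\|_{\mathbb Z}\big\},
$$

with $\delta_\theta(t)=1$ if there is no such $n$.

**Theorem 3.** *There are $c,C>0$, depending only on $\theta_0$ and $D$, such that for all $N\ge1$,*

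$$
c\,\delta_\theta(CN)\le E_\theta(N)\le C\,\delta_\theta(cN).
$$

*The upper bound uses prices in $[-2,2]$ with $u_0=0$. The lower bound holds for arbitrary real prices.*

*Proof of the upper bound.* Let $\eta=\|n\theta\|_{\mathbb Z}>0$. It suffices to achieve error $O(\eta)$ at every horizon above a constant times $n/\eta$. Since the error never exceeds one, we may assume $\eta\le\theta_0$. Changing the signs of $y,w,u$ replaces $\theta$ by $1-\theta$, so we may also assume $n\theta\equiv\eta\pmod 1$.

*Cycles.* A *cycle* is the sequence of $n$ inputs whose $t$-th partial sum, for $t<n$, is the number in $(-1,0]$ congruent to $t\theta$, and whose total is $\eta$. Each input is $\theta$ or $\theta-1$, and the last one is $\theta$. When $|\mu|\le1$, condition (3) shows that the price $-2$ forces the input $\theta$ and the price $2$ forces $\theta-1$. We call these *forcing prices*.

*Sample states.* Let $f(y)=y+\pi(y)$, which is nondecreasing with values in $[-2,2]$. Put $\mu^i=-\pi(-1)+i\eta$, and let $k$ be the least index with $\mu^k>-\pi(1)$. Then $|\mu^i|\le1$ for $0\le i\le k$. Choose points $-1=a^0\le a^1\le\dots\le a^k=1$ with $\pi(a^i)=-\mu^i$ for $i<k$.

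Using $O(1)$ inputs equal to $\theta$ followed by at most $1/\eta$ cycles, form an *approach sequence* with total $S\in(D-f(1)-\eta,\,D-f(1)]$. Its partial sums lie in $(-1,S]$. Let $z^i$ be the least element of $D-S+\eta\mathbb Z$ that is at least $f(a^i)$. Then $-2\le z^0\le\dots\le z^k=D-S$.

*The tariff.* After $u_0=0$, announce the following.

1. The forcing prices of the approach sequence.
2. Stages $i=k,k-1,\dots,1$. Stage $i$ consists of $(z^i-z^{i-1})/\eta$ cycles. Each cycle uses forcing prices, except that its last price is $\eta-\theta-\mu^i$.
3. The price $1+2D/L$ for $L=\lceil2D/\theta_0\rceil$ steps, and then zeros.

All prices lie in $[-2,2]$. The length before the final zeros is $O(n/\eta)$.

*The response.* For $0\le j\le k$, we verify (3) from the initial state $y^j=z^j-\operatorname{sat}(-\mu^j)$. Use the multiplier $\mu^j$ at time zero and in part 1, the multiplier $\mu^{\min\{i,j\}}$ in stage $i$, and the multiplier $-1$ for the first $L$ steps of part 3. The first input leads to $z^j$, and the approach leads to $D-(z^k-z^j)$.

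We claim that at the start of stage $i$, the state is $D$ if $j\ge i$, and is $D-(z^i-z^j)$ if $j<i$. This holds for $i=k$. If $j\ge i$, the last input of each cycle is $\theta-\eta$, so each cycle returns to $D$. If $j<i$, then $\mu^j\le\mu^i-\eta$, so the last input is $\theta$ and each cycle gains $\eta$. The claim follows by induction, and all these trajectories end part 2 at $D$. They stay in $[-3,D]$ throughout parts 1 and 2, and the multiplier changes only by decreasing at $D$.

In part 3 the input is $-2D/L$ until the state reaches $-D$. There the multiplier rises to zero and stays zero. Thus (3) holds, and $g_{\mathbf u}(y^j)=\operatorname{sat}(-\mu^j)$.

This value is within $\eta$ of $\pi(a^j)$, and $|y^j-a^j|\le2\eta$. By Proposition 3, the error at $a^j$ is at most $3\eta$. Between consecutive points $a^j$, both laws are monotone and $\pi$ varies by at most $\eta$. So the error on $[-1,1]$ is at most $4\eta$. ∎

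*Proof of the lower bound.* Put $h=\theta_0\,\delta_\theta(8N/\theta_0)/6$ and $k=\lfloor\theta_0/h\rfloor$. Let $f$ be the continuous function that equals $jh$ on $I_j=[2jh,(2j+1)h]$ for $0\le j<k$ and has slope one elsewhere. Then $\pi(y)=f(y)-y$ is a valid target. Suppose that some plan has error less than $h/4$.

The optimal trajectory is continuous and piecewise affine in $y_0$ [14], and $y_1$ rises by less than $h/2$ on $I_j$. So $I_j$ contains an open interval on which the trajectory is affine and $y_1$ has slope less than $1/2$. Each constraint is either active throughout this interval or inactive throughout it.

On this interval $w_0$ has slope $\dot w_0<-1/2$. Hence $w_0$ is unsaturated and $\mu_0$ is not constant. By (3), the trajectory must reach $\pm D$. Let $t_j$ be the first time it does so. The multiplier equals $\mu_0$ before $t_j$, so every unsaturated input before $t_j$ has slope $\dot w_0$. If there are $r$ such inputs, counting $w_0$, then

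$$
0=\dot y_{t_j}=1+r\dot w_0,
$$

which forces $r=1$. Thus $w_1,\dots,w_{t_j-1}\in\{\theta,\theta-1\}$, and the value $z^j$ of $y_1$ on this interval satisfies

$$
z^j\equiv\pm D-(t_j-1)\theta\pmod 1,\qquad |z^j-jh|<h/4.\tag{11}
$$

By Proposition 3, the trajectories are ordered in $j$. If one of them reaches $D$ before $-D$, then every higher one does too, and no later. The symmetric statement holds for $-D$. So the sign in (11) changes at most once, and $t_j$ is monotone on each side of the change.

Therefore at least $k-2\ge\theta_0/(2h)$ consecutive pairs have equal signs, and the numbers $|t_{j+1}-t_j|$ for these pairs sum to at most $2N$. One such pair has $n=|t_{j+1}-t_j|\le4Nh/\theta_0$. By (11),

$$
\|n\theta\|_{\mathbb Z}=z^{j+1}-z^j\in(h/2,\,3h/2).
$$

It follows that $1\le n\le(8N/\theta_0)\|n\theta\|_{\mathbb Z}$, and so $\delta_\theta(8N/\theta_0)<3h/2$. This contradicts the choice of $h$. Hence $E_\theta(N)\ge h/4$. ∎

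**Corollary 1.** *Under the assumptions of this section:*

1. *$E_\theta(N)\to0$ if and only if $\theta$ is irrational. If $\theta=p/q$ in lowest terms, then $E_\theta(N)\ge c/q$ for all $N$, and $E_\theta(N)\le C/q$ for $N\ge q^2/c$.*
2. *If $\theta$ is badly approximable, meaning $\kappa=\inf_{n\ge1}n\|n\theta\|_{\mathbb Z}>0$, then $E_\theta(N)=\Theta(N^{-1/2})$.*
3. *There is no $\theta$ with $E_\theta(N)=o(N^{-1/2})$.*

*Proof.* For irrational $\theta$, the number $\|n\theta\|_{\mathbb Z}$ takes arbitrarily small positive values, so $\delta_\theta(t)\to0$. For $\theta=p/q$, its least positive value is $1/q$, attained at some $n<q$. This proves the first claim.

For the second, $n\le t\|n\theta\|_{\mathbb Z}$ implies $\|n\theta\|_{\mathbb Z}^2\ge\kappa/t$. Conversely, for large $t$, Dirichlet's theorem gives $n\le\sqrt{\kappa t}$ with $\|n\theta\|_{\mathbb Z}\le1/\sqrt{\kappa t}$. This $n$ satisfies $n/\|n\theta\|_{\mathbb Z}\le n^2/\kappa\le t$.

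For the third, we may assume $\theta$ is irrational. There are arbitrarily large $q$ with $\eta=\|q\theta\|_{\mathbb Z}<1/q$. Put $t=q/(2\eta)>q^2/2$, and suppose $1\le n\le t\|n\theta\|_{\mathbb Z}$. For one choice of sign, $q\|n\theta\|_{\mathbb Z}\pm n\eta$ is an integer. Since $n\eta\le q\|n\theta\|_{\mathbb Z}/2$, this integer is positive and at most $\frac32q\|n\theta\|_{\mathbb Z}$. So $\delta_\theta(t)\ge2/(3q)\ge1/(3\sqrt t)$. ∎

The ratio $\theta/(1-\theta)$ of the power limits is irrational, or badly approximable, exactly when $\theta$ is.

## VII. Conclusion

We studied the feedback that a BiMPC leader can synthesize by repeating one announcement, without state measurements. For Lipschitz laws in $d$ variables, the best error of admissible plans among followers with rational data is of order $(N\log N)^{-1/d}$, and one fixed follower for each stabilizable plant attains this rate. For a lossless battery steered by prices, the error is governed by rational approximation of the ratio of its power limits. As in [1], these results assume a follower that optimizes exactly and takes each announcement at face value. The effects of inexact optimization, self-discharge, and a follower that learns from unfulfilled announcements are not addressed here.
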